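# Optimal Convex Losses for High-Dimensional Binary Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear classifiers are usually fitted by minimizing a convex loss plus a convex penalty. When the number of Gaussian features is proportional to the sample size, the error of a fixed, sufficiently regular choice can be computed. The best choice, however, is known only when a Fisher information bound happens to be attainable. This leaves out models as basic as a halfspace with randomly flipped labels.

We determine the smallest asymptotic error for every link function, over all convex losses and all permutation-invariant convex penalties. We also construct a loss that attains it with a ridge penalty. The lower bound needs no smoothness, growth or curvature condition. It rests on a new Gaussian comparison inequality for the minimizers of convex programs. As consequences, we characterize when convex minimization reaches the Bayes error and prove a conjecture of Taheri, Pedarsani and Thrampoulidis. We further show that the optimal penalty vanishes at large sample sizes unless the link is log-concave, and we find the sharp cost of convexity under label flips.

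## 1 Introduction

Recovering a unit vector $\theta_0\in\mathbb R^d$ from binary responses $y_1,\dots,y_n$ that depend on features $x_1,\dots,x_n$ only through $\langle x_i,\theta_0\rangle$ is a basic learning task. It arises in binary regression (Sur and Candès, 2019), one-bit compressed sensing (Plan and Vershynin, 2013) and the learning of noisy halfspaces (Bylander, 1994). The conditional probabilities $F_y(s)=\mathbb P(y_i=y\mid\langle x_i,\theta_0\rangle=s)$, $y\in\{-1,1\}$, are called the *link*.

Most estimators in use solve a convex program
$$
\min_{\theta\in\mathbb R^d}\ \frac1n\sum_{i=1}^n\ell(y_i,\langle x_i,\theta\rangle)+R(\theta).\tag{1}
$$
For Gaussian features and $n/d\to\delta$, Taheri et al. (2020, 2021) asked which loss is best. They derived lower bounds on the error in terms of Fisher information, and solved for the loss that would meet these bounds.

That loss need not be convex. Taheri et al. (2020) conjectured that it is convex for the logistic and probit links. When it is not, their results identify neither the optimal error nor an optimal loss.

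Our first contribution is a solution for every link. We prescribe the residual that the estimator should produce, project it onto the residuals that a convex loss can produce, and integrate to obtain the loss. Algorithm 1 gives the construction.

> **Algorithm 1: Construction of an optimal convex loss**
>
> **Setup.** $S,G$ are independent standard normal variables, $\mathbb P(Y=y\mid S,G)=F_y(S)$, and $Z_\sigma=S+\sigma G$. For a random variable $V$, let $\Pi_\sigma V$ be its least squares approximation by a function $\psi(Y,Z_\sigma)$ that is nonincreasing in $Z_\sigma$.
>
> **Input.** The link, the ratio $\delta$, and $j=1$ if a penalty is allowed or $j=0$ if it is not.
>
> **Step 1.** Find the $\sigma>0$ for which $\min_{t\ge j\sigma}\mathbb E[(\Pi_\sigma(tS-G))^2]=1/\delta$. Let $\psi(Y,Z_\sigma)$ be the projection at a minimizing $t$.
>
> **Step 2.** Output the loss and the penalty given by
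> $$\ell'\big(y,\ z+\sigma\psi(y,z)\big)=-\sigma\psi(y,z),\qquad R(\theta)=\tfrac\lambda2\|\theta\|^2,\qquad\lambda=\sigma\,\mathbb E[S\psi].\tag2$$

A claim of optimality has to cover losses that are flat, take infinite values, or change with the dimension. The usual Gaussian comparison controls optimal values, and it locates a minimizer only if the objective grows enough around it. Our second contribution is an inequality that compares the minimizers themselves.

Our third contribution is to measure what convexity costs. For a halfspace with flipped labels, the best convex program has angular error of order $\delta^{-1/2}$, with a constant that we compute. The Bayes error is $O(\delta^{-1})$.

The results are organized as follows.

- **Characterization (Section 4).** Algorithm 1 gives the exact optimal error, with and without a penalty.
- **Comparison inequality (Section 4).** The law of the minimizer of a Gaussian convex program is dominated by that of an auxiliary system, up to a factor of order $\sqrt{n+d}$.
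- **Cost of convexity (Section 5).** Log-concavity decides whether the Bayes error is attained and whether a penalty remains useful.

## 2 Related Work

Sharp asymptotics are available for many individual instances of Eq. 1. In the following example, $m=\mathbb E[SY]>0$ and the error is the tangent of the angle to $\theta_0$.

**Example 1.**

- The linear loss with a ridge penalty returns a multiple of $\sum_iy_ix_i$. Its squared error tends to $1/(m^2\delta)$.
- Unpenalized least squares has limiting squared error $(m^{-2}-1)/(\delta-1)$ (Taheri et al., 2020).
- The error of logistic regression is described by three nonlinear equations (Sur and Candès, 2019). Taheri et al. (2020) give such equations for general convex margin losses.
- For the noiseless sign link, losses designed from these equations are convex and optimal, both without a penalty (Taheri et al., 2020) and with one (Aubin et al., 2020).

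Solving the asymptotic equations for the loss is an idea of Kinouchi and Caticha (1996) and Bean et al. (2013). The latter treat linear regression with log-concave noise. Advani and Ganguli (2016) relate the resulting estimators to Bayesian inference. Step 2 of Algorithm 1 is this inversion.

Two works go beyond log-concavity in the linear model. In fixed dimension, Feng et al. (2024) show that the best convex loss comes from projecting the score onto decreasing functions. We use the same kind of projection. In proportional dimension, Celentano and Montanari (2022) bound the risk of least squares with convex penalties that satisfy a width condition. They tie the gap to message passing to log-concavity of the smoothed prior. Corollary 1 is a counterpart for the link.

Another line of work studies label noise. Long and Servedio (2010) construct feature distributions on which random flips defeat convex potentials. Our lower bound concerns Gaussian features, where convex methods are consistent and only their rate is in question.

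Our comparison inequality uses the auxiliary problem of Gordon (1985) and Thrampoulidis et al. (2015). Its proof is a change of variables of Kac–Rice type. Maillard et al. (2020) and Asgari et al. (2025) apply the Kac–Rice formula to smooth empirical risks and evaluate it asymptotically. We compare two such formulas directly, in finite dimension.

## 3 Notation and Problem

Let $\theta_0$ be uniform on the unit sphere, and let $x_1,\dots,x_n\sim N(0,I_d)$ be independent of each other and of $\theta_0$. The labels are conditionally independent and follow a fixed measurable link. Limits are taken as $d\to\infty$ with $n/d\to\delta\in(0,\infty)$. For random variables, $\|\cdot\|$ is the $L^2$ norm. The standard normal density is $\varphi$, and $S,G,Y,Z_\sigma$ are as in Algorithm 1.

**Assumption 1.** $m:=\mathbb E[SY]\ne0$.

If $m=0$, none of the programs considered here achieves positive correlation with $\theta_0$ in the limit (Remark 3). The link need not be monotone, continuous or symmetric.

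Let $\mathcal C_1$ be the set of pairs $(\ell,R)$ such that $\ell(1,\cdot)$, $\ell(-1,\cdot)$ and $R$ are proper, lower semicontinuous and convex, and $R$ is invariant under permutations of the coordinates. Let $\mathcal C_0$ be the subset with $R=0$. A pair may depend on $n$, $d$ and the link. The class $\mathcal C_1$ contains ridge, $\ell_p$ and elastic net penalties, constraints on $\ell_p$ norms, and the hard-margin support vector machine.

Put
$$
\operatorname{err}(\theta)=\frac{\|\theta-\langle\theta,\theta_0\rangle\theta_0\|}{\langle\theta,\theta_0\rangle}
$$
if $\langle\theta,\theta_0\rangle>0$, and $\operatorname{err}(\theta)=\infty$ otherwise. Let $\operatorname{Err}(\ell,R)$ be the largest error of a minimizer of Eq. 1. We set it to $\infty$ if the set of minimizers is empty or unbounded.

Two benchmarks from earlier work take a simple form in this notation:
$$
\kappa_{\rm B}(\sigma)=\big\|\mathbb E[\sigma S-G\mid Y,Z_\sigma]\big\|,\qquad
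\kappa_{\rm T}(\sigma)=\min_{t\in\mathbb R}\big\|\mathbb E[tS-G\mid Y,Z_\sigma]\big\|.
$$
The equation $\delta\kappa_{\rm B}(\sigma)^2=1$ is the fixed point equation for the errors of the posterior mean and of Bayes-optimal approximate message passing. Barbier et al. (2019) prove this for a Gaussian prior under regularity conditions. For symmetric links, Tweedie's formula turns $\delta\kappa_{\rm T}(\sigma)^2=1$ into the equation that defines the lower bound of Taheri et al. (2020). We use these two facts only to interpret our results.

The problem of this paper is the following.

<p align="center"><i>For a given link and a given δ, what is the smallest error of a convex program, and which loss attains it?</i></p>

## 4 Characterization of Optimal Convex Losses

For $\sigma\ge0$, let $\mathcal K_\sigma$ be the closed convex cone of square-integrable variables $\psi(Y,Z_\sigma)$ with $\psi(1,\cdot)$ and $\psi(-1,\cdot)$ nonincreasing. Thus $\Pi_\sigma$ is the projection onto $\mathcal K_\sigma$. Define
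$$
\kappa_j(\sigma)=\min_{t\ge j\sigma}\big\|\Pi_\sigma(tS-G)\big\|,\qquad j\in\{0,1\}.\tag3
$$
This is a convex minimization in one variable. Each evaluation takes one isotonic regression per label.

**Theorem 1.** *Let Assumption 1 hold and let $j\in\{0,1\}$, with $\delta>1$ if $j=0$. The equation $\delta\kappa_j(\sigma)^2=1$ has exactly one solution $\sigma_j(\delta)$, and the following hold.*

*(a) For every $\sigma'<\sigma_j(\delta)$,*
$$
\sup_{(\ell,R)\in\mathcal C_j}\mathbb P\big(\operatorname{Err}(\ell,R)<\sigma'\big)\longrightarrow0.
$$

*(b) The output of Algorithm 1 belongs to $\mathcal C_j$, and its error $\operatorname{Err}(\ell,R)$ converges in probability to $\sigma_j(\delta)$.*

The proof is in Appendices B.2–B.4. Eq. 2 determines $\ell(y,\cdot)$ up to a constant on an open interval. We extend it by its limits at the endpoints and by $+\infty$ beyond them.

**Remark 1 (What is new).** Three points go beyond projecting a score. First, convexity of the penalty imposes the further constraint $\mathbb E[S\psi]\ge0$, whose multiplier is $t-j\sigma$. Second, a loss exists only if $z+\sigma\psi(y,z)$ is monotone, and we show that the projection preserves this. Third, part (a) is uniform over the whole class and does not assume that the estimator obeys any asymptotic equations.

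**Remark 2.** For $j=1$, part (a) also covers the minimizer of least norm, which is a limit of minimizers with a vanishing ridge term. If $R$ is rotation invariant, both parts hold for each fixed $\theta_0$.

The uniformity comes from the next result, proved in Appendix B.1. For a nonzero vector $u$, write $\bar u=u/\|u\|$.

**Theorem 2.** *Let $\Omega:\mathbb R^n\times\mathbb R^d\to\mathbb R$ be $C^2$ and strongly convex. At a point $x=(v,w)$, write $\nabla\Omega(x)=(-u,r)$. Let $A\in\mathbb R^{n\times d}$, $g\in\mathbb R^n$ and $h\in\mathbb R^d$ have independent standard normal entries. Let $\hat w$ minimize $\Omega(Aw,w)$, and put $\hat x=(A\hat w,\hat w)$.*

*Call a point $x$ with $u\neq0$ and $w\ne0$ an auxiliary solution if*
$$
v=\|w\|g+\langle h,w\rangle\bar u,\qquad r=\|u\|h+\langle g,u\rangle\bar w,\qquad\langle h,w\rangle\ge0\ge\langle g,u\rangle.\tag4
$$
*Then, for every open set $O\subset\{x:u\ne0,\ w\ne0\}$,*
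$$
\mathbb P(\hat x\in O)\le\sqrt{2\pi}\ \mathbb E\Big[(\|g\|+\|h\|)\,\mathbf 1\{O\text{ contains an auxiliary solution}\}\Big].
$$

The bound does not involve the curvature of $\Omega$. It can therefore be applied along a sequence of smooth approximations to an arbitrary convex program.

## 5 The Cost of Convexity

We now compare Theorem 1 with the benchmarks of Section 3. Assumption 1 remains in force, and the proofs are in Appendix B.5. Let $\pi_{y,\sigma}(z)=\mathbb P(Y=y\mid Z_\sigma=z)$ be the smoothed link. Call the link *log-concave* if $F_1$ and $F_{-1}$ each agree almost everywhere with a log-concave function.

**Corollary 1.**

*(a) Let $\sigma_{\rm B}$ be any solution of $\delta\kappa_{\rm B}(\sigma)^2=1$. Then $\sigma_1(\delta)\ge\sigma_{\rm B}$, with equality if and only if $\pi_{1,\sigma_{\rm B}}$ and $\pi_{-1,\sigma_{\rm B}}$ are log-concave. If $\inf_sF_y(s)>0$ for some $y$, the inequality is strict for every $\delta$.*

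*(b) If the link is log-concave, then $\kappa_1=\kappa_{\rm B}$ and $\kappa_0=\kappa_{\rm T}$. For both values of $j$, the projection in Algorithm 1 is the conditional expectation $\mathbb E[tS-G\mid Y,Z_\sigma]$.*

For $j=0$ and a symmetric link, Eq. 2 with this conditional expectation is the candidate loss of Taheri et al. (2020, Theorem 3.2). The logistic and probit links are log-concave, so part (b) proves their conjecture. This is the easy case of our results, since convexity follows from Prékopa's theorem.

Log-concavity also decides whether a penalty remains useful.

**Corollary 2.** *Let $\lambda(\delta)$ be the ridge parameter returned for $j=1$.*

*(a) If the link is log-concave, then $\lambda(\delta)=\sigma_1(\delta)^2/\big(\delta(1+\sigma_1(\delta)^2)\big)>0$ for every $\delta$.*

*(b) Otherwise there is a finite $\delta_0$ such that $\lambda(\delta)=0$ and $\sigma_1(\delta)=\sigma_0(\delta)$ for all $\delta>\delta_0$.*

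In case (b), no permutation-invariant convex penalty improves on the best unpenalized loss once $\delta>\delta_0$.

Finally, consider random classification noise.

**Corollary 3.** *Let $Y$ be $\operatorname{sign}(S)$, flipped independently with probability $\eta\in(0,\frac12)$. Then $m=(1-2\eta)\sqrt{2/\pi}$, and for every $\delta>0$,*
$$
\sigma_1(\delta)^2\ \ge\ \frac{\eta}{1-\eta}\cdot\frac1{m^2\delta}.
$$
*The ratio of the two sides tends to $1$ as $\delta\to\infty$. In contrast, every solution of $\delta\kappa_{\rm B}(\sigma)^2=1$ satisfies $\sigma\le\sqrt2/(m^2\delta)$.*

By Example 1, the best convex program reduces the squared error of the plain average $\sum_iy_ix_i$ by at most the factor $(1-\eta)/\eta$. To reach a small error $\sigma$, it needs order $d/\sigma^2$ samples, where the Bayes benchmark needs $O(d/\sigma)$.

## 6 Conclusion and Future Work

The best error of a convex program in high-dimensional binary regression is given by an isotonic projection, and the same projection yields an optimal loss. The Bayes benchmark is attained exactly when the smoothed link is log-concave. Under label flips, convexity changes the rate.

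Our features are Gaussian, and the construction of the loss uses the link. Learning the optimal loss from data is a natural next step. We have also not shown that the lower bound extends to convex penalties without permutation symmetry. Theorem 2 applies to them, but our analysis of the auxiliary solutions does not.

# Appendix

## A Auxiliaries

### A.1 Isotonic Projections

The projection $\Pi$ onto a closed convex cone $\mathcal K\subset L^2$ satisfies
$$
\mathbb E[V\,\Pi V]=\|\Pi V\|^2,\qquad\mathbb E[(V-\Pi V)\psi]\le0\quad(\psi\in\mathcal K),\qquad\|\Pi V\|=\max_{\psi\in\mathcal K,\,\|\psi\|\le1}\mathbb E[V\psi].\tag5
$$
The function $V\mapsto\frac12\|\Pi V\|^2$ is convex with gradient $\Pi V$. Since $\pm\mathbf 1\{Y=y\}\in\mathcal K_\sigma$, we also have $\mathbb E[\Pi_\sigma V\mid Y]=\mathbb E[V\mid Y]$.

The variable $\Pi_\sigma V$ is obtained by projecting $z\mapsto\mathbb E[V\mid Y=y,Z_\sigma=z]$ onto the nonincreasing functions, separately for each $y$.

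**Lemma 1.** *Let $\nu$ be a probability measure on $\mathbb R$ with a positive continuous density, and let $f\in L^2(\nu)$ be continuous. The projection of $f$ onto the nonincreasing functions has a continuous version. At each point, this version is locally constant or equal to $f$.*

*Proof.* Let $N$ be the distribution function of $\nu$ and put $\Gamma(q)=\int_0^qf(N^{-1}(s))\,ds$. The projection is $\hat\Gamma'\circ N$, where $\hat\Gamma$ is the least concave majorant of $\Gamma$ on $[0,1]$ (see, e.g., Feng et al., 2024). The majorant is affine near any point where $\hat\Gamma>\Gamma$. At an interior point where $\hat\Gamma=\Gamma$, every supergradient of $\hat\Gamma$ equals $\Gamma'$. So $\hat\Gamma$ is differentiable on $(0,1)$, and by concavity its derivative is continuous. ∎

### A.2 Monotone Couplings

**Lemma 2 (Hoeffding–Fréchet).** *Among all couplings of two square-integrable real laws, the expected product is minimized by the countermonotone coupling, and by no other. If the second law has no atoms, this coupling makes the first variable a nonincreasing function of the second.*

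Write $\mathsf W_2$ for the quadratic Wasserstein distance.

**Lemma 3.** *Let $(V_k,Y_k,U_k)$ take values in $\mathbb R^2\times\{-1,1\}\times\mathbb R$, with $\|U_k\|\le C$. Suppose that $(V_k,Y_k)\to(V,Y)$ in $\mathsf W_2$, where $V\sim N(0,I_2)$, and that $c_k\to c\ne0$ in $\mathbb R^2$. Suppose that any two points $(v,y,u)$, $(v',y,u')$ in the support of $(V_k,Y_k,U_k)$ satisfy*
$$
(u-u')\langle c_k,v-v'\rangle\le0.
$$
*Then, along a subsequence, $\mathbb E[U_kV_k]\to\mathbb E[UV]$ for some $U=\psi(Y,\langle c,V\rangle)$ with $\psi(y,\cdot)$ nonincreasing and $\|U\|\le C$.*

*Proof.* By tightness, a subsequence converges in law to some $(V,Y,U)$ with $\|U\|\le C$. The variables $|V_k|^2$ are uniformly integrable. By Cauchy–Schwarz so are $U_kV_k$, and their means converge.

Every support point of the limit is a limit of support points, so the displayed inequality holds in the limit with $c$. A monotone subset of the plane is the graph of a monotone function outside countably many abscissae. Since $\langle c,V\rangle$ has no atoms, $U$ has the stated form. ∎

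### A.3 Comparison of Optimal Values

**Theorem 3 (Gordon, 1985; Thrampoulidis et al., 2015).** *Let $\mathcal W,\mathcal U$ be compact sets, let $\Xi$ be continuous on $\mathcal W\times\mathcal U$, and let $A,g,h$ be independent and standard Gaussian. Put*
$$
\mathsf P=\min_{w\in\mathcal W}\max_{u\in\mathcal U}\{\Xi(w,u)-\langle u,Aw\rangle\},\qquad
\mathsf A=\min_{w\in\mathcal W}\max_{u\in\mathcal U}\{\Xi(w,u)-\|w\|\langle g,u\rangle-\|u\|\langle h,w\rangle\}.
$$
*Then $\mathbb P(\mathsf P<c)\le2\,\mathbb P(\mathsf A\le c)$ for every $c$. If both sets are convex and $\Xi$ is convex in $w$ and concave in $u$, then also $\mathbb P(\mathsf P>c)\le2\,\mathbb P(\mathsf A\ge c)$.*

## B Proofs of the Main Results

### B.1 Comparison of Minimizers

*Proof of Theorem 2.* Define the maps
$$
\Phi(x)=(v-Aw,\ r-A^\top u),\qquad
\Psi(x)=(v-Mw,\ r-M^\top u),\qquad M=g\bar w^\top+\bar uh^\top.
$$
Put $a=\langle h,\bar w\rangle$ and $b=-\langle g,\bar u\rangle$. Then $\Phi(\hat x)=0$, and the auxiliary solutions are the zeros of $\Psi$ at which $a,b\ge0$.

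**Step 1: injectivity.** The equation $\Phi(x)=(\zeta_1,\zeta_2)$ says that $v=Aw+\zeta_1$ and that $w$ minimizes $\Omega(Aw+\zeta_1,w)-\langle\zeta_2,w\rangle$. Hence $\Phi$ is a bijection. With $H=\nabla^2\Omega(x)$, block elimination gives
$$
\det D\Phi(x)=\det\left(\begin{pmatrix}A\\I\end{pmatrix}^{\!\top}H\begin{pmatrix}A\\I\end{pmatrix}\right)>0.\tag6
$$
So $\Phi$ is a diffeomorphism.

Next we show that $\Psi$ is injective on $\{a,b\ge0\}$. Let $x,x'$ be points of this set with $\Psi(x)=\Psi(x')$. Put $P=\langle h,w\rangle$ and $Q=-\langle g,u\rangle$, and define $P',Q'$ in the same way. These four numbers are nonnegative, so
$$
\langle u-u',P\bar u-P'\bar u'\rangle\ge(P-P')(\|u\|-\|u'\|),
$$
and the same holds with $w,Q$ in place of $u,P$. Substituting the expressions for $v-v'$ and $r-r'$, we obtain
$$
\langle u-u',v-v'\rangle\ \ge\ (P-P')(\|u\|-\|u'\|)-(Q-Q')(\|w\|-\|w'\|)\ \ge\ \langle r-r',w-w'\rangle.
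$$
Thus $\langle\nabla\Omega(x)-\nabla\Omega(x'),x-x'\rangle\le0$, and strong convexity gives $x=x'$.

**Step 2: the two Jacobians.** Fix $x\in O$. Use orthonormal bases whose first vectors are $\bar u$ and $\bar w$. Let $P_u,P_w$ be the projections onto their orthogonal complements. For an $n\times d$ matrix $M$, put
$$
T=\begin{pmatrix}I&M\\0&I\end{pmatrix},\qquad N=T^\top HT\succ0.
$$
For $I\subset\{2,\dots,n\}$ and $J\subset\{2,\dots,d\}$, let $N[I,J]>0$ be the principal minor of $N$ on the $v$-coordinates in $I$ and the $w$-coordinates outside $J$. Set
$$
c_k(M)=\sum_{|I|=|J|=k}N[I,J].
$$

Put $\tau=\langle h,w\rangle/\|u\|$ and $\beta=-\langle g,u\rangle/\|w\|$, so that $\tau\beta=ab$. Differentiation gives
$$
d\Psi=\big(dv-M\,dw-\tau P_u\,du,\ \ dr-M^\top du+\beta P_w\,dw\big),\qquad(-du,dr)=H\,dx.
$$
Therefore $D\Psi\cdot T=\operatorname{diag}(I,\beta P_w)+\operatorname{diag}(\tau P_u,I)\,N$. Expand the determinant linearly in each row. When $a,b\ge0$, this gives
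$$
\det D\Psi(x)=\sum_{I,J}\tau^{|I|}\beta^{|J|}N[I,J]\ \ge\ \sum_k(ab)^kc_k(M).\tag7
$$

For $\Phi$, write $A=M'+\tilde A$ with $\tilde A=P_uAP_w$. The two summands are independent, and $\Phi(x)=(v-M'w,\ r-M'^\top u)$. The matrix in Eq. 6 equals $\binom{\tilde A}{I}^\top N\binom{\tilde A}{I}$, where $N$ is now built from $M'$.

Apply the Cauchy–Binet formula to this product. The nonzero maximal minors of $\binom{\tilde A}{I}$ are $\pm\det\tilde A_{I,J}$, with $|I|=|J|$ and $I,J$ as above. A minor of order $k$ has second moment $k!$. The product of two distinct minors has mean zero, as one sees by changing the sign of a row or column that occurs in only one of them. Hence
$$
\mathbb E[\det D\Phi(x)\mid M']=\sum_kk!\,c_k(M').\tag8
$$

**Step 3: matching the laws.** Both $M$ and $M'$ have the form
$$
t\,\bar u\bar w^\top+g_\perp\bar w^\top+\bar u\,h_\perp^\top,
$$
where $g_\perp,h_\perp$ are independent standard Gaussian vectors in $u^\perp,w^\perp$, independent of $t$. For $M'$, the scalar $t$ is standard normal. For $M$, we have $t=a-b$, and $a,b$ are standard normal and independent of each other and of $(g_\perp,h_\perp)$.

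The map $(a,b)\mapsto(t,q)=(a-b,ab)$ is a bijection from the open positive quadrant onto $\mathbb R\times(0,\infty)$. Its Jacobian is $a+b$, and $a^2+b^2=t^2+2q$. So for every measurable $f\ge0$,
$$
\sqrt{2\pi}\,\mathbb E\big[(a+b)(ab)^kf(a-b)\mathbf 1\{a,b\ge0\}\big]
=\int f\varphi\ \int_0^\infty q^ke^{-q}\,dq=k!\int f\varphi.
$$
Combine this with Eqs. 7 and 8 and with $a+b\le\|g\|+\|h\|$. For every probability density $\rho$ on $\mathbb R^{n+d}$, we get
$$
\mathbb E\big[\rho(\Phi(x))\det D\Phi(x)\big]\le\sqrt{2\pi}\,\mathbb E\big[(\|g\|+\|h\|)\,\rho(\Psi(x))\,|\det D\Psi(x)|\,\mathbf 1\{a,b\ge0\}\big].
$$

**Step 4: integration.** Let $O'$ be open with compact closure in $O$. Take for $\rho$ the density of $\epsilon\zeta$, where $\zeta$ is an independent standard Gaussian vector. Integrate the last inequality over $x\in O'$ and change variables on both sides, using Step 1:
$$
\mathbb P\big(\Phi^{-1}(\epsilon\zeta)\in O'\big)\le\sqrt{2\pi}\,\mathbb E\Big[(\|g\|+\|h\|)\,\mathbf 1\big\{\epsilon\zeta\in\Psi\big(\overline{O'}\cap\{a,b\ge0\}\big)\big\}\Big].
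$$
Let $\epsilon\to0$. By Fatou's lemma, the limit inferior of the left side is at least $\mathbb P(\hat x\in O')$. The image set on the right is compact, so the limit superior of the indicator vanishes unless this set contains $0$. The reverse Fatou lemma then bounds the right side by the expression in the theorem. Finally, let $O'$ increase to $O$. ∎

### B.2 The Scalar Problem

For $\sigma>0$, let $m_y(z)=\mathbb E[S\mid Y=y,Z_\sigma=z]$. This function is smooth and strictly increasing, because
$$
m_y'(z)=\operatorname{Var}(S\mid Y=y,Z_\sigma=z)/\sigma^2>0.
$$

**Lemma 4.** *The minimum in Eq. 3 is attained, and*
$$
\kappa_j(\sigma)=\max\big\{\mathbb E[(j\sigma S-G)\psi]:\ \psi\in\mathcal K_\sigma,\ \|\psi\|\le1,\ \mathbb E[S\psi]\ge0\big\}.\tag9
$$
*For $\sigma>0$, the projection $\psi_\sigma$ at a minimizing $t$ satisfies*
$$
\mathbb E[S\psi_\sigma]\ge0,\qquad\mathbb E[(\sigma S-G)\psi_\sigma]=\|\psi_\sigma\|^2=\kappa_j(\sigma)^2,\tag{10}
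$$
*and $\mathbb E[S\psi_\sigma]=0$ if $j=0$. The functions $\kappa_1$ and $\kappa_0$ are increasing bijections from $[0,\infty)$ onto $[0,\infty)$ and $[0,1)$, respectively.*

*Proof.* **Duality.** At $\sigma=0$, both sides of Eq. 9 vanish, since $G$ is independent of $(Y,S)$. Let $\sigma>0$. Since $\pm Y\in\mathcal K_\sigma$, we have $\|\Pi_\sigma(tS-G)\|\ge|t||m|$. So the minimum is attained, and
$$
j\sigma|m|\le t|m|\le\kappa_j(\sigma)\le\sqrt{1+\sigma^2}\tag{11}
$$
at any minimizer $t$.

The derivative of $\frac12\|\Pi_\sigma(tS-G)\|^2$ in $t$ is $\mathbb E[S\,\Pi_\sigma(tS-G)]$. Hence $\mathbb E[S\psi_\sigma]\ge0$, with equality if $t>j\sigma$.

At $t=0$ this derivative is nonpositive. Indeed, $\Pi_\sigma(-G)$ has conditional mean zero given $Y$ and is nonincreasing in $Z_\sigma$, while $m_Y$ is increasing. So Chebyshev's association inequality applies. It follows that $\mathbb E[S\psi_\sigma]=0$ if $j=0$.

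In both cases $(t-\sigma)\mathbb E[S\psi_\sigma]=0$, and Eq. 5 gives Eq. 10. Every feasible $\psi$ in Eq. 9 satisfies
$$
\mathbb E[(j\sigma S-G)\psi]\le\mathbb E[(tS-G)\psi]\le\kappa_j(\sigma),
$$
and a multiple of $\psi_\sigma$ gives equality. This proves Eq. 9.

**Continuity and limits.** Use the last formula in Eq. 5 for $\|\Pi_\sigma(tS-G)\|$. It is upper semicontinuous in $(\sigma,t)\in[0,\infty)\times\mathbb R$ by Lemma 3. It is lower semicontinuous because bounded continuous nonincreasing functions are dense in $\mathcal K_\sigma$ and can be used as test functions for nearby $\sigma$. By Eq. 11, the minimizers are locally bounded. Hence $\kappa_j$ is continuous.

By Eq. 11, $\kappa_1$ is positive for $\sigma>0$ and unbounded. Taking $t=0$ in Eq. 3, and a multiple of $Y/m-Z_\sigma$ in Eq. 9, gives
$$
\frac{\sigma^2}{\sigma^2+m^{-2}-1}\le\kappa_0(\sigma)^2\le1.
$$

**Strict monotonicity.** Let $0<\sigma<\sigma'$, and let $\psi$ attain Eq. 9 at $\sigma$. Let $\psi'\in\mathcal K_{\sigma'}$ have the same conditional law given $Y$ as $\psi$. Put $D_S=\mathbb E[S(\psi'-\psi)]$ and $D_G=\mathbb E[G(\psi'-\psi)]$. Applying Lemma 2 conditionally on $Y$, to $Z_\sigma$ and to $Z_{\sigma'}$, gives
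$$
D_S+\sigma D_G\ge0\ge D_S+\sigma'D_G.
$$
So $D_G\le0\le D_S$. Thus $\psi'$ is feasible at $\sigma'$, and
$$
\kappa_j(\sigma')\ge\kappa_j(\sigma)+j(\sigma'-\sigma)\mathbb E[S\psi]-D_G.
$$
We are done if $D_G<0$.

If $D_G=0$, then $D_S=0$, and the uniqueness in Lemma 2 gives $\psi=\psi'$ almost surely. For each $y$, the identity $\psi(y,s+\sigma g)=\psi'(y,s+\sigma'g)$ then holds for almost all $g$, at two distinct values of $s$. This makes the monotone function $\psi(y,\cdot)$ periodic almost everywhere, hence constant. So $\mathbb E[G\psi]=0$ and $j\sigma\,\mathbb E[S\psi]=\kappa_j(\sigma)>0$. The inequality is again strict. ∎

Lemma 4 proves that $\sigma_j(\delta)$ exists and is unique.

### B.3 The Lower Bound

*Proof of Theorem 1(a).* Let $X$ be the matrix with rows $x_i$, let $s=X\theta_0$, and put $L(p)=\frac1n\sum_i\ell(y_i,p_i)$.

**Step 1: reduction to smooth pairs.** Call a pair in $\mathcal C_1$ *smooth* if $\ell(\pm1,\cdot)$ and $R$ are $C^2$ and strongly convex. For a smooth pair, let $\hat\theta$ be the minimizer and put $\hat u=-\nabla L(X\hat\theta)$. Let $\mathcal E$ be the event that $\operatorname{err}(\hat\theta)<\sigma'$ and, if $j=0$, also $|\langle\hat u,s\rangle|<\|\hat u\|$. We claim that for fixed $n$ and $d$, with $n>d$ if $j=0$,
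$$
\sup_{\mathcal C_j}\mathbb P(\operatorname{Err}<\sigma')\le\sup_{\text{smooth}}\mathbb P(\mathcal E).\tag{12}
$$

Let $j=1$. Replace each of the three convex functions by its Moreau envelope with parameter $1/k$, convolve with a Gaussian of variance $k^{-2}$, and add $\|\cdot\|^2/k$. This gives a smooth pair. The envelopes increase pointwise to the original functions, and the other two changes vanish locally uniformly as $k\to\infty$.

If $\operatorname{Err}<\sigma'$, the set of minimizers is compact, and a closed $\epsilon$-neighborhood of it lies in the open set $\{\operatorname{err}<\sigma'\}$. By lower semicontinuity, the minimum of the objective over the boundary of this neighborhood exceeds its value at an original minimizer. By compactness, the same holds for the $k$-th objective when $k$ is large. By convexity, the $k$-th minimizer then lies in the neighborhood. Fatou's lemma gives Eq. 12.

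Let $j=0$. First smooth only the loss, in the same way. The resulting objective is almost surely strongly convex, and $X^\top\hat u=0$ gives $\langle\hat u,s\rangle=0$. If $\hat u=0$, every coordinate of $X\hat\theta$ is the minimizer of $\ell(1,\cdot)$ or of $\ell(-1,\cdot)$. There are finitely many such vectors, and since $n>d$, almost surely no nonzero one lies in the range of $X$. So $\hat u\ne0$ almost surely on $\{\hat\theta\neq0\}$. Now add the penalty $\|\theta\|^2/k$. Both $\hat\theta$ and $\hat u$ converge as $k\to\infty$, and Fatou's lemma gives Eq. 12 again.

**Step 2: applying Theorem 2.** Fix a smooth pair and condition on $\mathcal G=(\theta_0,s,y)$. The restriction $A$ of $X$ to $\theta_0^\perp$ is a standard Gaussian matrix. For $v\in\mathbb R^n$ and $w\in\theta_0^\perp$, put
$$
\Omega(v,w)=\min_{\mu\in\mathbb R}\big\{L(\mu s+v)+R(\mu\theta_0+w)\big\}.
$$
The expression in braces is $C^2$ and strongly convex in $(\mu,v,w)$. Hence the minimizing $\mu$ is a $C^1$ function of $(v,w)$, and $\Omega$ is $C^2$ and strongly convex. With $p=\mu s+v$ and $\theta=\mu\theta_0+w$, we have
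$$
u=-\nabla L(p),\qquad\nabla R(\theta)=\langle u,s\rangle\theta_0+r.\tag{13}
$$
Eq. 1 is equivalent to minimizing $\Omega(Aw,w)$.

Let $O$ be the open set on which $u\ne0$, $0<\|w\|<\sigma'\mu$ and, if $j=0$, also $|\langle u,s\rangle|<\|u\|$. Almost surely, $\mathcal E$ implies $\hat x\in O$, because the two degenerate cases are null:

- If $\hat u=0$, then $\hat\theta$ is the deterministic minimizer of $R$, and $\langle x_1,\hat\theta\rangle$ takes one of two fixed values. This has probability zero unless $\hat\theta=0$.
- If $\hat w=0$ and $\hat u\ne0$, then $\hat x=0$ and $A^\top u(0)=r(0)$ with $u(0)\ne0$. This has conditional probability zero.

**Step 3: typical data admit no auxiliary solution in $O$.** Here $h$ is standard Gaussian in $\theta_0^\perp$. Let $\Delta$ be the sum of two $\mathsf W_2$ distances. The first is from the empirical law of $(s_i,g_i,y_i)_{i\le n}$ to the law of $(S,G,Y)$. The second is from the empirical law of $(\sqrt d\,\theta_{0,i},h_i)_{i\le d}$ to $N(0,I_2)$.

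We claim that there is an $\epsilon>0$ with the following property. For all large $d$ and all smooth pairs, $O$ contains no auxiliary solution when $\Delta\le\epsilon$.

Suppose not. Then there is a sequence of smooth pairs, data and auxiliary solutions in $O$ with $d\to\infty$ and $\Delta\to0$. Passing to a subsequence, we may assume
$$
\|w\|/\mu\to\sigma\in[0,\sigma'],\qquad\langle\bar w,\bar h\rangle\to\gamma\in[0,1].
$$

*The loss.* By Eq. 4, $p=z+\tau u$, where $z=\mu s+\|w\|g$ and $\tau\ge0$. If $y_i=y_k$, convexity gives $(u_i-u_k)(p_i-p_k)\le0$, and therefore $(u_i-u_k)(z_i-z_k)\le0$. Apply Lemma 3 to the empirical laws, with $U$ given by the coordinates of $\sqrt n\,\bar u$. Along a subsequence, there is a $\psi\in\mathcal K_\sigma$ with $\|\psi\|\le1$ and
$$
\langle\bar u,s\rangle/\sqrt n\to\mathbb E[S\psi],\qquad\langle\bar u,g\rangle/\sqrt n\to\mathbb E[G\psi].
$$
If $j=0$, the definition of $O$ gives $\mathbb E[S\psi]=0$.

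*The penalty.* By Eqs. 4 and 13,
$$
\nabla R(\theta)=\langle u,s\rangle\theta_0+\|u\|h+\langle g,u\rangle\bar w.\tag{14}
$$
Put $\beta=-\langle g,u\rangle/\|w\|\ge0$. Then $\xi=\nabla R(\theta)+\beta\theta$ is a nonzero vector in the span of $\theta_0$ and $\bar h$. Along a subsequence, the two coordinates of $\bar\xi$ in this orthonormal basis converge to a unit vector $c$.

Apply monotonicity of $\nabla R$ to $\theta$ and to $\theta$ with coordinates $i,k$ exchanged. By permutation invariance,
$$
(\theta_i-\theta_k)\big(\partial_iR(\theta)-\partial_kR(\theta)\big)\ge0.
$$
So both $q=\theta/\mu$ and $q=\nabla R(\theta)/(\sqrt n\|u\|)$ satisfy $(q_i-q_k)(\xi_i-\xi_k)\ge0$. Both have bounded norm.

Apply Lemma 3 to the coordinates of $(\sqrt d\,\theta_0,\sqrt d\,\bar h)$ and $-\sqrt d\,q$, with a constant label. For each of the two vectors, $(\langle q,\theta_0\rangle,\langle q,\bar h\rangle)$ converges along a subsequence to $\mathbb E[f(\langle c,V\rangle)V]$ with $f$ nondecreasing. Since $V$ is standard Gaussian, this is a nonnegative multiple of $c$. By Eq. 14, the two limits are
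$$
(1,\ \sigma\gamma)\qquad\text{and}\qquad\big(\mathbb E[S\psi],\ \delta^{-1/2}+\gamma\,\mathbb E[G\psi]\big).
$$
The second is therefore a nonnegative multiple of the first. That is,
$$
\mathbb E[S\psi]\ge0,\qquad\delta^{-1/2}=\gamma\,\mathbb E[(\sigma S-G)\psi].\tag{15}
$$
By Lemma 4, this gives $\delta^{-1/2}\le\kappa_j(\sigma)\le\kappa_j(\sigma')<\delta^{-1/2}$, a contradiction.

**Step 4: conclusion.** Empirical laws of independent samples with finite second moment converge in expected $\mathsf W_2$ distance. The pair $(\sqrt d\,\theta_0,h)$ can be coupled with two independent standard Gaussian vectors at expected Euclidean distance $O(1)$. Hence $\mathbb E\Delta\to0$.

Given $\mathcal G$, the variable $\Delta$ is an $O(d^{-1/2})$-Lipschitz function of $(g,h)$. On the event $\mathbb E[\Delta\mid\mathcal G]\le\epsilon/2$, Gaussian concentration gives $\mathbb P(\Delta>\epsilon\mid\mathcal G)\le e^{-c_0d}$, where $c_0>0$ depends only on $\epsilon$ and $\delta$. Theorem 2 and Cauchy–Schwarz now yield
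$$
\mathbb P(\mathcal E)\le\frac{2\,\mathbb E\Delta}\epsilon+\sqrt{2\pi}\,(\sqrt n+\sqrt d)\,e^{-c_0d/2}.
$$
The right side tends to zero and does not depend on the pair. By Eq. 12, part (a) follows. ∎

**Remark 3.** Suppose $m=0$. Then $\mathbb E[S\mid Y]=0$. By the association inequality, a variable $\psi\in\mathcal K_\sigma$ with $\mathbb E[S\psi]\ge0$ must be a function of $Y$ alone. Then $\mathbb E[(\sigma S-G)\psi]=0$, so Eq. 15 fails for every finite $\sigma$. The conclusion of part (a) therefore holds for every finite $\sigma'$.

### B.4 Attainment

*Proof of Theorem 1(b).* Write $\sigma=\sigma_j(\delta)$, $Z=Z_\sigma$ and $\psi=\Pi_\sigma(tS-G)$, where $t\geq 0$ is a minimizer in Eq. 3. By Lemma 4, $\lambda\ge0$, and $\lambda=0$ if $j=0$.

**Step 1: the loss is convex.** The function $\psi(y,\cdot)$ is the nonincreasing projection of
$$
f_y(z)=\mathbb E[tS-G\mid Y=y,Z=z]=\frac{(1+t\sigma)m_y(z)-z}{\sigma},
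$$
and $f_y'>-1/\sigma$.

Let $z_1<z_2$ with $\psi(y,z_1)>\psi(y,z_2)$. Let $z_1'$ be the right end of the level set containing $z_1$, and let $z_2'$ be the left end of the level set containing $z_2$. By Lemma 1, $\psi(y,\cdot)$ equals $f_y$ at both points. Hence
$$
\sigma\big(\psi(y,z_1)-\psi(y,z_2)\big)=\sigma\big(f_y(z_1')-f_y(z_2')\big)<z_2'-z_1'\le z_2-z_1.
$$
So $\psi(y,\cdot)$ is Lipschitz, and $P_y(z)=z+\sigma\psi(y,z)$ is strictly increasing and $1$-Lipschitz. Eq. 2 therefore defines a continuous nondecreasing derivative on the open interval $P_y(\mathbb R)$. Thus $(\ell,R)\in\mathcal C_j$. Also $|\ell(y,P_y(z))|=O(1+z^2)$.

Put $U_0=\sigma\psi$, $p_0=Z+U_0$ and $v_0=\mathbb E\,\ell(Y,p_0)+\frac\lambda2(1+\sigma^2)$. By Eq. 10,
$$
\mathbb E[SU_0]=\lambda,\qquad\mathbb E[GU_0]=\sigma\lambda-\sigma/\delta,\qquad\|U_0\|=\sigma/\sqrt\delta.\tag{16}
$$
Let $\ell^*$ be the convex conjugate of $\ell$ in its second argument. Then $\ell(Y,p_0)+\ell^*(Y,-U_0)=-U_0p_0$.

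**Step 2: a point with objective at most $v_0+o(1)$.** For $\theta=\mu\theta_0+w$ with $w\perp\theta_0$, the objective multiplied by $n$ equals
$$
\sup_u\Big\{-\langle u,\mu s+Aw\rangle-\sum_i\ell^*(y_i,-u_i)\Big\}+\frac{n\lambda}2(\mu^2+\|w\|^2).\tag{17}
$$
To apply Theorem 3, we condition on $\mathcal G$ and restrict $u$ to a compact box on which the conjugates are finite, hence continuous. As the boxes exhaust the domain, the minimum over any compact set of $w$ increases to the minimum of Eq. 17 over that set.

Fix $c>0$. Choose $K$ with $U_0\mathbf 1\{|Z|\le K\}\ne0$, and put $e=U_0(1-\epsilon\mathbf 1\{|Z|\le K\})$. The set $P_y([-K,K])$ is a compact subset of $P_y(\mathbb R)$. So for small $\epsilon>0$,
$$
\|e\|<\sigma/\sqrt\delta,\qquad\mathbb E\,\ell(Y,Z+e)<\mathbb E\,\ell(Y,p_0)+c.
$$
Let $e_i$ be the value of $e$ at $(s_i,g_i,y_i)$. With probability tending to one, $\sum_ie_i^2\le\sigma^2\|h\|^2$.

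Take $\mu=1$ and $\mathcal W=\{\|w\|\le\sigma\}$. On this event, the choice $w=\sigma\bar h$ and Fenchel's inequality give, for every box,
$$
\mathsf A\le\sum_i\ell(y_i,s_i+\sigma g_i+e_i)+\frac{n\lambda}2(1+\sigma^2).
$$
Apply the law of large numbers and the second part of Theorem 3. With probability tending to one, some $\theta$ with $\|\theta\|^2\le1+\sigma^2$ has objective at most $v_0+c$.

**Step 3: dual certificates.** As in Bellec and Koriyama (2023), we study the limiting problem in $L^2$. For a square-integrable function $U$ of $(S,G,Y)$ with $\ell^*(Y,-U)$ integrable, put
$$
\Lambda(U;\mu,\alpha)=-\mathbb E[U(\mu S+\alpha G)]-\frac{\alpha\|U\|}{\sqrt\delta}-\mathbb E\,\ell^*(Y,-U)+\frac\lambda2(\mu^2+\alpha^2).
$$
We claim that for every $(\mu,\alpha)\ne(1,\sigma)$ with $\alpha\ge0$, some $U$ has $\Lambda(U;\mu,\alpha)>v_0$.

Eq. 16 gives $\mathbb E[U_0p_0]=\lambda(1+\sigma^2)$, and then
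$$
\Lambda(U_0;\mu,\alpha)=v_0+\frac\lambda2\big((\mu-1)^2+(\alpha-\sigma)^2\big).
$$
This proves the claim if $\lambda>0$.

If $\lambda=0$, then $\mathbb E[GU_0]\ne0$, so $\psi(y,\cdot)$ is nonconstant for some $y$. Being Lipschitz, it has a negative derivative at every point of some compact set $B$ of positive measure. Each value taken on $B$ is taken only once and is interior to the range of $\psi(y,\cdot)$. On the event $\mathcal B=\{Y=y,Z\in B\}$, the variable $-U_0$ thus stays in a compact subset of the interior of the domain of $\ell^*(y,\cdot)$, and the conjugate is differentiable at $-U_0$ with derivative $p_0$.

For a bounded variable $D$ supported on $\mathcal B$, it follows that
$$
\frac d{d\epsilon}\Lambda(U_0+\epsilon D;\mu,\alpha)\Big|_{\epsilon=0}
=\mathbb E\Big[D\Big(\big(1-\tfrac\alpha\sigma\big)P_y(Z)+\big(\tfrac\alpha\sigma-\mu\big)S\Big)\Big].
$$
The variable $S$ is nondegenerate given $(Y,Z)$, and $P_y$ has at most one zero. So the factor multiplying $D$ vanishes almost surely on $\mathcal B$ only if $(\mu,\alpha)=(1,\sigma)$. Taking $D$ to be its sign on $\mathcal B$ proves the claim.

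**Step 4: locating the minimizers.** For small $\epsilon>0$, consider the compact set
$$
\mathcal Q=\{(\mu,\alpha):\ \alpha\ge0,\ \mu^2+\alpha^2\le2+\sigma^2,\ |(\mu,\alpha)-(1,\sigma)|\ge\epsilon\}.
$$
By Step 3 and continuity, there is a $c>0$ such that $\mathcal Q$ is covered by finitely many closed rectangles, on each of which a single $U$ satisfies $\Lambda(U;\cdot)\ge v_0+3c$.

Fix one rectangle. In Eq. 17, move the minimum over $\mu$ inside the supremum and restrict $u$ to a box. Both changes can only lower the value. The result has the form of $\mathsf P$ in Theorem 3, with $\mathcal W$ a spherical shell. Choose the box so large that it contains the vector $u_i=U(s_i,g_i,y_i)$ with probability at least $1-1/n$. With this vector and $\langle h,w\rangle\le\|h\|\|w\|$, the law of large numbers gives $\mathsf A/n>v_0+2c$ with probability tending to one.

By the first part of Theorem 3, with probability tending to one the objective is at least $v_0+2c$ whenever $(\mu,\|w\|)\in\mathcal Q$. This includes the whole sphere $\|\theta\|^2=2+\sigma^2$. By Step 2, a point inside the sphere has objective at most $v_0+c$.

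By convexity and lower semicontinuity, minimizers exist and lie inside the sphere. All of them satisfy $|(\mu,\|w\|)-(1,\sigma)|<\epsilon$. Since $\epsilon$ is arbitrary, $\operatorname{Err}(\ell,R)\to\sigma$ in probability. ∎

### B.5 The Cost of Convexity

Write $Z=Z_\sigma$ and $W=\sigma S-G$. These variables are independent, and
$$
(1+\sigma^2)S=Z+\sigma W,\qquad(1+\sigma^2)(tS-G)=(1+t\sigma)W+(t-\sigma)Z.\tag{18}
$$
In particular, $\pi_{y,\sigma}(z)=\mathbb E\,F_y\big((z+\sigma W)/(1+\sigma^2)\big)$. Differentiating the Gaussian kernel gives
$$
\psi_{\rm B}:=\mathbb E[W\mid Y,Z]=\sigma(1+\sigma^2)(\log\pi_{Y,\sigma})'(Z).
$$
By Eq. 18 and $\mathbb E[Z\psi_{\rm B}]=\mathbb E[ZW]=0$,
$$
\mathbb E[S\psi_{\rm B}]=\frac{\sigma\,\kappa_{\rm B}(\sigma)^2}{1+\sigma^2}.\tag{19}
$$

*Proof of Corollary 1.* For $\sigma>0$ we have $0<\kappa_1(\sigma)\le\|\Pi_\sigma W\|\le\kappa_{\rm B}(\sigma)$. The last inequality is an equality exactly when $\psi_{\rm B}\in\mathcal K_\sigma$, that is, when both smoothed links are log-concave. In that case, Eq. 19 shows that the derivative in $t$ is positive at $t=\sigma$. So $t=\sigma$ is the minimizer, and $\kappa_1(\sigma)=\kappa_{\rm B}(\sigma)$. The inequality and the equality condition in (a) now follow from strict monotonicity of $\kappa_1$.

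If $\inf F_y>0$, then $\log\pi_{y,\sigma}$ is bounded. It is not constant, because $\mathbb E[YZ]=m\ne0$. So it is not concave, and the inequality is strict.

For (b), Gaussian convolution preserves log-concavity (Prékopa, 1973). Hence $\psi_{\rm B}\in\mathcal K_\sigma$ for every $\sigma>0$, which settles $j=1$. By Eq. 18, $\mathbb E[tS-G\mid Y,Z]$ lies in $\mathcal K_\sigma$ for all $t\in[0,\sigma]$, and so equals $\Pi_\sigma(tS-G)$ there. The convex functions of $t$ defining $\kappa_0^2$ and $\kappa_{\rm T}^2$ thus agree on $[0,\sigma]$. Their common derivative is nonpositive at $0$, by the proof of Lemma 4, and positive at $\sigma$. Both are therefore minimized in this interval, and $\kappa_0=\kappa_{\rm T}$. ∎

*Proof of Corollary 2.* Part (a) follows from Corollary 1(b) and Eq. 19.

For (b), it suffices to show that $\mathbb E[S\,\Pi_\sigma W]<0$ for all small $\sigma$. Then the minimizing $t$ exceeds $\sigma$, so $\lambda=0$ and $\kappa_0(\sigma)=\kappa_1(\sigma)$. The claim follows because $\sigma_1(\delta)\to0$ as $\delta\to\infty$.

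Suppose instead that $\psi=\Pi_\sigma W$ satisfies $\mathbb E[S\psi]\ge0$ along a sequence $\sigma\to0$. We show that the link is log-concave. By Eqs. 5 and 18,
$$
-\mathbb E[Z\psi]/\sigma\le\|\psi\|^2,
$$
and the right side tends to zero by the joint continuity shown in Lemma 4. Define
$$
\Gamma_{y,\sigma}(z)=\tfrac1\sigma\mathbb E[W\mathbf 1\{Y=y,Z\le z\}],\qquad
\hat\Gamma_{y,\sigma}(z)=\tfrac1\sigma\mathbb E[\psi\mathbf 1\{Y=y,Z\le z\}].
$$
The indicators belong to $\mathcal K_\sigma$, so $\hat\Gamma_{y,\sigma}\ge\Gamma_{y,\sigma}$. Since $\mathbb E[\psi-W\mid Y]=0$, Fubini's theorem gives
$$
\sum_y\int(\hat\Gamma_{y,\sigma}-\Gamma_{y,\sigma})\,dz=-\mathbb E[Z\psi]/\sigma\longrightarrow0.
$$

Let $p_{y,\sigma}$ be the density of $Z$ on $\{Y=y\}$. It converges to $F_y\varphi$ in $L^1$. Integrating out $G$ shows that $\Gamma_{y,\sigma}(z)=\mathbb E[S\mathbf 1\{Y=y,Z\le z\}]+p_{y,\sigma}(z)$. Hence, locally in $L^1$ and almost everywhere along a subsequence,
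$$
\hat\Gamma_{y,\sigma}(z)\longrightarrow\Gamma_y(z):=\int_{-\infty}^zsF_y(s)\varphi(s)\,ds+F_y(z)\varphi(z).
$$

Let $\mathcal I$ be the interior of the convex hull of the support of the measure $F_y\varphi\,ds$. We have $\hat\Gamma_{y,\sigma}'=p_{y,\sigma}\,\psi(y,\cdot)/\sigma$. On each side of any point of $\mathcal I$, there is an interval of positive mass over which the $p_{y,\sigma}$-average of $\psi(y,\cdot)/\sigma$ converges. These monotone functions are therefore locally uniformly bounded on $\mathcal I$. By Helly's theorem, a subsequence converges to a nonincreasing function $k$.

In the sense of distributions on $\mathcal I$, we obtain $kF_y\varphi=\Gamma_y'=F_y'\varphi$. Thus $F_y$ is almost everywhere a multiple of $\exp(\int k)$ on $\mathcal I$, and it vanishes almost everywhere outside $\mathcal I$. This holds for both labels, so the link is log-concave. ∎

*Proof of Corollary 3.* The margin $T=YS$ is independent of $Y$. Its density $p$ equals $2\eta\varphi$ on the negative half-line and $2(1-\eta)\varphi$ on the positive half-line. Define
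$$
\chi_0(t)=m+\frac{m(1-2\eta)}\eta\,\mathbf 1\{t<0\}.
$$
Then $\mathbb E\chi_0(T)=2(1-\eta)m$, $\mathbb E[T\chi_0(T)]=0$ and $\|\chi_0(T)\|^2=m^2(1-\eta)/\eta$.

We first show that every nonincreasing Lipschitz function $\chi$ satisfies
$$
2(1-\eta)\,\mathbb E[T\chi(T)]-\mathbb E\chi'(T)\le\mathbb E[\chi(T)\chi_0(T)].\tag{20}
$$
Constants give equality. Up to a constant, $\chi$ is a nonnegative mixture of the steps $\mathbf 1\{t<z\}$ with $z<0$ and $-\mathbf 1\{t>z\}$ with $z>0$. So it suffices to check these steps, reading $-\mathbb E\chi'(T)$ as $p(z)$.

For either kind of step, the left side equals $-(1-2\eta)p(z)$. For $z<0$, the right side is positive. For $z>0$, it equals $-2(1-\eta)m\,\mathbb P(G>z)$, and Eq. 20 reduces to the standard bound $\mathbb P(G>z)\le\frac12e^{-z^2/2}$.

Let $\psi=\psi_\sigma/\kappa_1(\sigma)$ be the maximizer in Eq. 9 for $j=1$. It is Lipschitz by Step 1 of Appendix B.4. Put $\chi_y(t)=y\,\mathbb E\,\psi(y,yt+\sigma G)$. This function is nonincreasing and Lipschitz, and Jensen's inequality gives $\|\chi_Y(T)\|\le1$. Also $\mathbb E[T\chi_Y(T)]=\mathbb E[S\psi]\ge0$. By Gaussian integration by parts and Eq. 20,
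$$
\kappa_1(\sigma)=\sigma\big(\mathbb E[T\chi_Y(T)]-\mathbb E\chi_Y'(T)\big)\le\sigma\|\chi_0(T)\|.
$$
This is the stated lower bound on $\sigma_1(\delta)$.

For sharpness, fix $z>0$ and take $\psi=Y\chi_0(YZ_\sigma-z)\in\mathcal K_\sigma$. As $\sigma\to0$,
$$
\mathbb E[S\psi]\to\mathbb E[T\chi_0(T-z)]>0,\qquad
\frac{-\mathbb E[G\psi]}\sigma\to\frac{m(1-2\eta)}\eta\,p(z),\qquad
\|\psi\|\to\|\chi_0(T-z)\|.
$$
As $z\downarrow0$, the middle limit tends to $\|\chi_0(T)\|^2$. Eq. 9 then gives $\liminf_{\sigma\to0}\kappa_1(\sigma)/\sigma\ge\|\chi_0(T)\|$, so the bound is asymptotically an equality.

Finally, Eq. 18 gives
$$
\mathbb E[YW\mid Z]=2(1-2\eta)\sqrt{1+\sigma^2}\ \varphi\!\left(\frac Z{\sigma\sqrt{1+\sigma^2}}\right).
$$
By Jensen's inequality,
$$
\kappa_{\rm B}(\sigma)^2\ge\big\|\mathbb E[YW\mid Z]\big\|^2=\frac{m^2\sigma(1+\sigma^2)}{\sqrt{2+\sigma^2}}\ge\frac{m^2\sigma}{\sqrt2}.
$$
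Hence $\delta\kappa_{\rm B}(\sigma)^2=1$ implies $\sigma\le\sqrt2/(m^2\delta)$. ∎
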